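# A Martingale Width Governs the Constraint Violation in Online Convex Optimization with Time-varying Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with long-term, time-varying constraints. Liu, Wu, Huang and Fang bounded the regret against the per-slot minimizers, which cannot shift resources between rounds. We let the comparator split the long-term constraint over time according to any plan in an arbitrary family $\mathcal B$.

Without Slater's condition, our algorithm has regret $O(\sqrt{T(1+P)})$ against every such comparator of path length $P$. Its violation is at most $(1+o(1))\mathcal W_T(\mathcal B)+V_g+O(1)$, where $V_g$ is the constraint variation and $\mathcal W_T(\mathcal B)$ is the largest expected value of the best plan under a martingale price. The family $\{0\}$ already gives both cases of their theorem. For every family of slowly varying plans, the width term is optimal up to a constant factor.

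For comparators described by how much they overspend on $j$ disjoint intervals, we give an explicit algorithm with $O(\log T)$ finite virtual queues per constraint. If $j$ intervals may overspend $Bj^\eta$, and $V_g=O(B)$, the optimal violation is $\Theta(B\log T)$ for $\eta<1/2$, $\Theta(B\log^2T)$ for $\eta=1/2$, and polynomially larger for $\eta>1/2$.

## 1 Introduction

In online convex optimization (OCO) with long-term constraints, an agent may overspend a resource in one round and make up for it in another. This freedom makes the model suitable for batteries, packet buffers and advertising budgets, where supply and demand change over time.

The usual guarantees deny that freedom to the benchmark. They compare the agent with decisions that satisfy each round's constraint separately, and such decisions can cost $\Omega(T)$ more than a schedule with a small buffer. We ask how much violation the agent must accept to compete with schedules that do shift resources.

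**Table 1.** Orders of the bounds, with $V_x,V_g,P,\bar P\ge1$. Here $\Delta=O(\min\{V_g,\sqrt{T\bar P\log T}\})$, where $\bar P$ is an optional cap on the comparator's path length $P$. A star marks a bound that allows no cancellation between rounds.

| Reference | Comparators | Regret | Violation |
|---|---|---|---|
| [1], Case 1 | per-slot minimizers | $\sqrt{TV_x}+V_g$ | $\sqrt T+V_g$ |
| [1], Case 2 | per-slot minimizers | $\sqrt{TV_x}$ | $T^{3/4}+V_g$ |
| [2] | per-slot minimizers | $\sqrt{TV_x}$ | $V_g$ (*) |
| [3] | feasible in every slot | $\sqrt{TP}$ | $\sqrt{TV_x}$ (*) |
| [9], parameter $V$ | fixed, feasible on windows of length $w$ | $wT/V+\sqrt T$ | $\sqrt{VT}$ |
| [10] | fixed, $g_t\ge0$, total consumption $H$ | $\sqrt T$ | $H\log T+\tilde O(\sqrt T)$ |
| Thm. 1, Case 1 | following any family $\mathcal B$ | $\sqrt{TP}$ | $\mathcal W_T(\mathcal B)+\Delta$ |
| Thm. 1, Case 2 | all $u$ with $\Gamma(u)\le Q$ | $\sqrt{TP}$ | $Q\log T+\Delta$ |

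### 1.1 Prior work

**Comparators feasible in every slot.** Liu et al. [1] used virtual queues to obtain sublinear dynamic regret and violation without Slater's condition. Wang, Yan and Liu [2] reduced the violation to $O(V_g)$. Supantha and Sinha [3] obtained the optimal regret against all slot-wise feasible sequences at once. For a fixed feasible comparator, Sinha and Vaze [4] proved $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation with an exponential potential. Recent work lowers this violation in low dimension [5] and extends the method to stochastic constraints [6].

**Comparators that shift resources.** Mannor, Tsitsiklis and Yu [7] showed that sublinear regret and violation are incompatible if the comparator need only satisfy the long-term constraint. Positive results therefore restrict the instance or the comparator. Chen, Ling and Giannakis [8] use Slater's condition and slowly varying dual functions. Liakopoulos et al. [9] require feasibility on sliding windows. Sarkar, Mukhopadhyay and Sinha [10] treat nonnegative consumption with a total budget, and pay the logarithmic factor known from adversarial knapsacks [11]. Stradi et al. [12] give the agent a spending plan.

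The closest in spirit is the work of Braverman et al. [13] on bandits with one resource and a bounded reward-to-cost ratio. They compete with strategies that are close to even pacing in earth mover's distance. They observe that the stability of the dual variable decides which spending patterns can be matched, and their lower bound uses a random walk. We use both ideas.

Each of these results concerns a particular benchmark. This leaves the question: *which quantity determines the violation needed to compete with a given benchmark, when no bound on the multipliers is available?*

### 1.2 Contributions

- We extend the main theorem of [1] from the per-slot minimizers to an arbitrary family of plans. The regret keeps its optimal order, and the violation grows by the martingale width of the family.
- We prove a converse for every family. It matches the upper bound within a constant factor when the plans vary slowly.
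- We give an explicit algorithm that competes with all comparators whose overspending has a small chaining sum $\Gamma$, without knowing the time scales on which they overspend.
- We prove lower bounds for individual overspending profiles. They show that $\Gamma$ and the factor $\log T$ are both necessary, and they locate a transition at the square-root profile.

For slot-wise feasible comparators alone, we do not improve the rates of [2, 3]. The advance over those papers is the benchmark and its characterization.

## 2 Problem setup

### 2.1 Formulation

In round $t\le T$, where $T\ge2$, the agent plays $x_t\in\chi$. It then observes a subgradient $\nabla_t$ of the loss $f_t$ at $x_t$ and the constraint function $g_t=(g_{t,1},\dots,g_{t,K})$. The underlying problem is
$$\min\ \sum_{t=1}^Tf_t(x_t)\quad\text{subject to}\quad\sum_{t=1}^Tg_t(x_t)\le0.\tag{P1}$$
For $u=(u_1,\dots,u_T)\in\chi^T$, define
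$$\mathrm{Regret}(u)=\sum_t\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{Vio}_k=\sum_tg_{t,k}(x_t),$$
$$P(u)=\sum_{t\ge2}\|u_t-u_{t-1}\|,\qquad V_g=\sum_{t\ge2}\sup_{x\in\chi}\|g_t(x)-g_{t-1}(x)\|.$$
The per-slot minimizer $x_t^*$ minimizes $f_t$ subject to $g_t\le0$, and $V_x=P(x^*)$. The *$k$-th trace* of $u$ is the sequence $(g_{t,k}(u_t))_{t\le T}$.

The per-slot minimizers can be far from solving (P1). Take $\chi=[-1,1]$, $f_t(x)=(1-x)^2$, $g_t(x)=x+(-1)^t/2$ and $T$ even. Their total loss is $5T/4$, while $u\equiv0$ is feasible for (P1) and has loss $T$.

**Plans and width.** A *plan* is a vector $b\in\mathbb R^T$ with $\sum_tb_t=0$. A *benchmark* is a bounded set $\mathcal B$ of plans that contains $0$. A sequence *follows* $\mathcal B$ if each of its traces is coordinatewise at most some plan in $\mathcal B$. The per-slot minimizers follow every benchmark, and every feasible point of (P1) follows some benchmark. For $M>1$, put
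$$\Phi(\lambda)=\sup_{b\in\mathcal B}\sum_t\lambda_tb_t,\qquad \mathcal W_M(\mathcal B)=\sup_\lambda\mathbb E\,\Phi(\lambda).$$
The second supremum is over finitely valued martingales $\lambda_1,\dots,\lambda_T$ with mean $1$ and values in $[0,M]$.

**Overspending.** For any $b\in\mathbb R^T$, let $S_j(b)\ge0$ be the largest sum of $b$ over a union of at most $j$ intervals. Thus $S_1$ is the peak length of a queue fed by $b$, and $S_T=\sum_t[b_t]_+$. Define
$$\Gamma(b)=\sum_{i\ge0}2^{-i}S_{4^i}(b),$$
and let $\Gamma(u)$ be the largest value of $\Gamma$ over the traces of $u$. If $S_1(b)\le B$ and $S_T(b)\le H$, then
$$\Gamma(b)\le\sum_{i\ge0}\min\{2^iB,2^{-i}H\}\le4\sqrt{BH}.\tag{1}$$

### 2.2 Assumptions

We need nothing beyond the setting of [1].

**Assumption 1.** The set $\chi$ is convex and compact, with diameter at most $R$. The functions $f_t$ and $g_{t,k}$ are convex, with subgradients of norm at most $G$ on $\chi$. We have $\|g_t\|\le F$ on $\chi$, and every slot has a feasible point.

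Norms are Euclidean unless marked otherwise. Asymptotic notation treats $F,G,R,K$ as constants.

## 3 Algorithm

In each round, constraint $k$ posts an *allowance curve* $\sigma_{t,k}$, which states how much may be consumed at each price. A primal learner states its demand at each price, and the agent uses prices at which the two agree. The proximal step keeps $g_t$ unlinearized, as in [1, 14]. The mixture over step sizes comes from [15].

Fix a path budget $\bar P\in[0,R(T-1)]$. The default $\bar P=R(T-1)$ excludes no comparator. Put
$$\mu=GR\sqrt T,\qquad\nu(P)=\sqrt{1+2P/R},\qquad\bar\nu=\nu(\bar P),\qquad N=\lfloor\log_2\bar\nu\rfloor,$$
$$\alpha_i=\frac{2^{-i}\mu}{R^2},\qquad c_i=\frac{G^2}{2\alpha_i}=\frac{2^i\mu}{2T}\qquad(0\le i\le N).$$
The learner keeps points $y_t^i\in\chi$, a probability vector $p_t$ and a multiplier $\kappa\ge1$, with $x_t=\sum_ip_t^iy_t^i$. For prices $\lambda\in\mathbb R_+^K$, let $y^i(\lambda)$ attain the minimum in
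$$m_t^i(\lambda)=c_i+\min_{y\in\chi}\big\{\langle\nabla_t,y-x_t\rangle+\lambda^\top g_t(y)+\kappa\alpha_i\|y-y_t^i\|^2\big\}.$$
The corresponding weights and demand are
$$p^i(\lambda)\propto p_t^ie^{-m_t^i(\lambda)/(\kappa\mu)},\qquad a_t(\lambda)=\sum_ip^i(\lambda)\,g_t(y^i(\lambda)).$$

**Algorithm 1.** Choose $x_1\in\chi$, set $\kappa=1$ and start an epoch. Starting an epoch sets every $y^i$ to the current decision and sets $p^i\propto2^{-i}$. In round $t$:

1. Play $x_t$ and observe $\nabla_t$ and $g_t$.
2. Find $\lambda_t\ge0$ such that, for every $k$,
$$a_{t,k}(\lambda_t)\le\sigma_{t,k}(\lambda_{t,k}),\quad\text{with equality if }\lambda_{t,k}>0.\tag{2}$$
3. Set $a_t=a_t(\lambda_t)$, $y_{t+1}^i=y^i(\lambda_t)$, $p_{t+1}^i=p^i(\lambda_t)$ and $x_{t+1}=\sum_ip_{t+1}^iy_{t+1}^i$.
4. Let $D_t=\sum_ip_{t+1}^i\alpha_i\|y_{t+1}^i-y_t^i\|^2+\mu\,\mathrm{KL}(p_{t+1}\|p_t)$. If the $D_t$ of the current epoch sum to at least $14\mu\bar\nu$, double $\kappa$ and start a new epoch.

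Our curves are continuous and tend to infinity, so (2) has a solution. To see this, choose $\bar\lambda>0$ with $\sigma_{t,k}(\bar\lambda)>F$ for all $k$. The demand is continuous and bounded by $F$. By Brouwer's theorem, the map $\lambda\mapsto\mathrm{clip}_{[0,\bar\lambda]}(\lambda+a_t(\lambda)-\sigma_t(\lambda))$ has a fixed point. None of its coordinates can equal $\bar\lambda$, so it satisfies (2).

Each constraint runs its own copy of one of the following two rules. We omit the index $k$.

**Hedging curves.** The inputs are a benchmark $\mathcal B$ and a positive number $W\ge\mathcal W_T(\mathcal B)$. Put $\Lambda=\mu T/(4KW)$ and $\hat\lambda=\min\{\lambda,\Lambda\}$. With the functions $\theta_t$ of Lemma 3 below, set
$$\sigma_t(\lambda)=\theta_{t-1}(\hat\lambda_{1:t-1})-\theta_t(\hat\lambda_{1:t-1},\hat\lambda)+\frac{4F}{\Lambda}[\lambda-\Lambda]_+.$$
Here $\theta_t$ is the budget still unspent after round $t$. It is built from iterated concave envelopes, which is the standard way to turn a martingale inequality into a pathwise one [16]; see [17] for its use in online learning. We make no efficiency claim for this rule.

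**Queue curves.** The input is a number $Q>0$. Put $L=\lceil\log_4T\rceil$, and let $\Pi$ be the Euclidean projection onto $\mathcal S=\{\pi\in\mathbb R_+^L:\|\pi\|_1\le1\}$. The rule keeps a price scale $\Lambda$, initially $\Lambda_0=\mu/(5KQ)$, and works in phases. A phase starts with scalars $z=q=E=0$ and vectors $r=Y=0$ in $\mathbb R^L$.

For a candidate price $\lambda$, put $z'=\min\{\lambda/\Lambda,1\}$ and $\zeta=\max\{\lambda/\Lambda,1\}$, and compute
$$r'^i=\mathrm{clip}_{[0,2^{-i}]}(r^i+z'-z)\quad(1\le i\le L),\qquad Y'=Y+(z'-z)r,$$
$$q'=4z'-\langle\Pi(Y'),r'\rangle,\qquad\sigma_t(\lambda)=15Q\,(q'-q+\ln\zeta).$$
Once the price is chosen, add $z'(q'-q)$ to $E$ and adopt the primed values. If now $E\ge1$, replace $\Lambda$ by $2\zeta\Lambda$ and start a new phase.

The $r^i$ are finite virtual queues fed by price changes. Their overflows record the price oscillations of each size, which are what a comparator can exploit. The term $\Pi(Y)$ lets the agent profit from those oscillations too.

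Queue curves are increasing (Lemma 4). For them, (2) is the optimality condition for maximizing the concave function $\Psi_t(\lambda)-\sum_k\int_0^{\lambda_k}\sigma_{t,k}$ over $\mathbb R_+^K$, where
$$\Psi_t(\lambda)=-\kappa\mu\ln\sum_ip_t^ie^{-m_t^i(\lambda)/(\kappa\mu)}.$$
One evaluation takes $O(\log T)$ proximal steps. We assume that subproblems are solved exactly.

## 4 Results

We first prove the upper bounds. We then give a converse for arbitrary benchmarks, followed by lower bounds for overspending profiles. All lemmas are proved in the Appendix.

### 4.1 Main results

Put $\ell=\log_2(80K\sqrt T)$ and
$$\Delta=\min\Big\{2F+V_g,\ 6G\sqrt{TR(R+2\bar P)\,\ell}\Big\}.$$

**Theorem 1.** *Let Assumption 1 hold. In each case below, suppose that $\mathcal U$ is nonempty, as it always is for the default $\bar P$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}(u)\le5G\sqrt{TR\,(R+2P(u))}\qquad\text{for every }u\in\mathcal U.$$

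- *(Case 1) Use the hedging curves. Let $\mathcal U$ consist of the sequences that follow $\mathcal B$ and have $P(u)\le\bar P$. Then, for every $k$,*
$$\mathrm{Vio}_k\le\Big(1+\frac{64K}{\sqrt T}\Big)W+\Delta.$$
- *(Case 2) Use the queue curves. Let $\mathcal U$ consist of the sequences with $\Gamma(u)\le Q$ and $P(u)\le\bar P$. Then, for every $k$ and every interval $I$ of rounds,*
$$\sum_{t\in I}g_{t,k}(x_t)\le60\,Q\ell+\Delta.$$

The bounds hold on every sequence of functions, so the adversary may be adaptive. With the default $\bar P$, the algorithm uses no knowledge of $V_x$, $V_g$ or $P(u)$.

Taking $\mathcal B=\{0\}$ and $W=1$ gives regret $O(\sqrt{T(1+V_x)})$ and violation $V_g+O(1)$, which implies both cases of Theorem 1 of [1]. Case 2 with $Q=F/(T\ell)$ does the same. At the violation level $O(T^{3/4}+V_g)$ of their second case, (1) shows that we also compete with every sequence whose queues stay below $\sqrt T/\log^2T$.

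With $\bar P=0$, Case 2 also improves the bounds of [9, 10] for convex problems, although those algorithms need only gradients of $g_t$. A comparator that is feasible on all windows of length $w$ has $S_1\le wF$. We therefore get regret $O(\sqrt T)$ with violation $O(\sqrt{wT}\log T)$, whereas at that violation the regret bound of [9] is of order $T/\log^2T$. For nonnegative consumption with total $H$, we get violation $O(H\log T+\min\{1+V_g,\sqrt{T\log T}\})$.

**Proof of Theorem 1.** Let $\bar\kappa$ be the final value of $\kappa$. The first two lemmas hold for any nonnegative prices.

**Lemma 1 (Lagrangian regret).** *If $P(u)\le\bar P$, then*
$$\sum_t\langle\nabla_t,x_t-u_t\rangle+\sum_t\lambda_t^\top\big(a_t-g_t(u_t)\big)\le4\mu\,\nu(P(u))-(\bar\kappa-1)\mu.$$

**Lemma 2 (From demand to violation).** *For every $k$ and every interval $I$,*
$$\sum_{t\in I}g_{t,k}(x_t)\le\sum_{t\in I}a_{t,k}+\min\big\{2F+V_g,\ 6\mu\bar\nu\sqrt{\log_2(2\bar\kappa)}\big\}.$$

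It remains to show that the second sum in Lemma 1 is almost nonnegative, and that it is large whenever the demand is large. For hedging curves we use the following.

**Lemma 3 (Pathwise hedge).** *Let $\Lambda=\mu T/(4KW)$. There are continuous functions $\theta_t:[0,\Lambda]^t\to\mathbb R$, with $\theta_0=W$ and $\theta_T=0$, such that for all $\lambda\in[0,\Lambda]^T$,*
$$\Phi(\lambda)\le\sum_t\lambda_t\big(\theta_{t-1}(\lambda_{1:t-1})-\theta_t(\lambda_{1:t})\big)+\frac\mu K.$$

For queue curves, number the rounds of a phase $s=1,2,\dots$ and index each variable by the round after which it is held. Put $r_s^0=z_s$ and $\delta_s=z_s-z_{s-1}$. The overflow of queue $i$ is $o_s^i=[r_{s-1}^i+\delta_s-2^{-i}]_+$.

**Lemma 4 (Properties of the queues).** *After every round $t$ of a phase:*

1. *$0\le r_t^L\le\dots\le r_t^0=z_t$ and $0\le q_t\le4$.*
2. *$q'$ is continuous and increasing in $z'$, and equals $q$ at $z'=z$.*
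3. *$E_t\ge z_t^2$, and $2^{-i}\sum_{s\le t}o_s^i\le E_t+\frac12$ for $1\le i\le L$.*

**Lemma 5 (Chaining).** *If $E_t<1$, then every $b\in\mathbb R^T$, read along the rounds of the phase, satisfies $\sum_{s\le t}z_sb_s\le4\Gamma(b)$.*

Lemma 4(3) is a pathwise relative of the martingale oscillation bounds that go back to Lépingle [18]. Lemma 5 is a chaining argument in the manner of Dudley, and resembles the truncated-variation estimates of [19]. Together with Lemma 3, they give the key estimate.

**Lemma 6 (Surplus).** *For each $k$ there is $Z_k\ge0$ such that, for all $u\in\mathcal U$,*
$$\sum_t\lambda_{t,k}\big(a_{t,k}-g_{t,k}(u_t)\big)\ge Z_k-\frac\mu K.$$
*In Case 1, $\sum_ta_{t,k}\le W+8KWZ_k/(\mu T)$. In Case 2, $\sum_{t\in I}a_{t,k}\le60Q\log_2(10KZ_k/\mu)$ for every interval $I$.*

Fix $u\in\mathcal U$ and write $\nu=\nu(P(u))$, so that $1\le\nu\le\sqrt{2T}$. Lemmas 1 and 6 give
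$$\sum_t\langle\nabla_t,x_t-u_t\rangle+\sum_kZ_k+(\bar\kappa-1)\mu\le4\mu\nu+\mu.$$
By convexity, the first sum is at least $\mathrm{Regret}(u)$. Hence $\mathrm{Regret}(u)\le5\mu\nu$, as claimed.

The first sum is also at least $-GRT=-\mu\sqrt T$, so
$$\sum_kZ_k+(\bar\kappa-1)\mu\le\mu\big(\sqrt T+4\sqrt{2T}+1\big)\le8\mu\sqrt T.$$
Thus $\bar\kappa\le9\sqrt T$, and the minimum in Lemma 2 is at most $\Delta$. Substituting $Z_k\le8\mu\sqrt T$ into Lemma 6 and applying Lemma 2 proves both violation bounds. ∎

### 4.2 A converse for arbitrary benchmarks

The width is needed even for one fixed linear constraint. Our lower bounds allow randomized algorithms, and Theorems 2 and 3 remain valid if the agent sees $f_t$ and $g_t$ before choosing $x_t$.

**Theorem 2.** *Let $\mathcal B$ be a benchmark whose plans have entries in $[-A,A]$, where $0<A\le1$. Consider the instances with $\chi=[-1,1]$, $g_t(x)=Ax$, and linear losses with slopes in $[-1,0]$. Suppose that on each of them an algorithm has $\mathbb E\,\mathrm{Vio}_1\le V$ and $\mathbb E\,\mathrm{Regret}(b/A)\le\rho$ for all $b\in\mathcal B$. Then, for every $M>1$ and every integer $j\ge1$,*
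$$V\ge\mathcal W_M(\mathcal B)-MA\rho\qquad\text{and}\qquad V\ge\frac{\mathcal W_T(\mathcal B)}j-T^{1/j}A\rho.$$

Call $\mathcal B$ *$\epsilon$-slow* if there is a number $P$ such that every $b/A$ has path length at most $P$, and some plan has a partial sum of absolute value $B\ge AT^{1/2+\epsilon}\sqrt{1+P}$. For example, discretizing a fixed nontrivial family of mean-zero functions on $[0,1]$ with uniformly bounded variation gives an $\epsilon$-slow benchmark, for any $\epsilon<1/2$ and large $T$.

A price that jumps from $1$ to $0$ or $2$ right after that partial sum shows that $\mathcal W_T\ge B/2$. For $\rho=O(\sqrt{T(1+P)})$ and $j=\lceil2/\epsilon\rceil$, Theorem 2 then gives $V=\Omega(\epsilon\,\mathcal W_T(\mathcal B))$. So the width term in Theorem 1 has the optimal order for each slow benchmark separately.

**Proof of Theorem 2.** The second bound follows from the first, with $M=T^{1/j}$, by the next lemma.

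**Lemma 7 (Subadditivity).** *For $M,M'>1$, we have $\mathcal W_{MM'}\le\mathcal W_M+\mathcal W_{M'}$.*

For the first bound, draw a mean-one martingale $\lambda$ with values in $[0,M]$ and set $f_t(x)=-\lambda_tx/M$. Let $\bar x_t$ be the expected action given $\lambda$. It depends only on $\lambda_{1:t}$. For every realization, the hypotheses give
$$\Phi(\lambda)-A\sum_t\lambda_t\bar x_t\le MA\rho,\qquad A\sum_t\bar x_t\le V.$$
By the martingale property, $\mathbb E[A\sum_t\lambda_t\bar x_t]=\mathbb E[\lambda_TA\sum_t\bar x_t]\le V$. Hence $\mathbb E\Phi(\lambda)\le V+MA\rho$. ∎

**Remark 1.** For the default $\bar P$, the term $V_g$ is necessary too. Take $g_t(x)=\epsilon(1+\xi_tx)$ on $[-1,1]$, with independent random signs $\xi_t$ revealed after $x_t$. Every algorithm has expected violation $\epsilon T\ge V_g/2$.

### 4.3 Overspending profiles

A *profile of depth $m$* is a concave nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ that equals a constant $H>0$ on $[4^m,\infty)$. A sequence $u$ *obeys* $\phi$ if its traces satisfy $S_j\le\phi(j)$ for all $j$. In that case
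$$\Gamma(u)\le\Gamma(\phi):=\sum_{i\ge0}2^{-i}\phi(4^i).$$
The queue curves need only the number $Q=\Gamma(\phi)$. The next theorem shows that knowing all of $\phi$ helps little.

**Theorem 3.** *Let $\phi$ be a profile of depth $m$. The instances below have linear losses and constraints, and satisfy Assumption 1 with $F,G,R\le3$.*

- *(Case 1) Fix $C>0$ and $\epsilon\in(0,1/2]$, and let $T$ be large in terms of them. Suppose that $4^m\le T^{1/2-\epsilon}$ and $H\le T/\log_2T$. If an algorithm has expected regret at most $C\sqrt{T(1+P(u))}$ against every $u$ obeying $\phi$, then on some instance with $K=1$ and $V_g=0$,*
$$\mathbb E\,\mathrm{Vio}_1\ge c\,\epsilon\,\Gamma(\phi)\log T,$$
*where $c>0$ is an absolute constant.*
- *(Case 2) Suppose only that $2\cdot4^m\le T$ and $H\le T$. For every algorithm there is an instance with $K=2$ and $V_g\le4^m\Gamma(\phi)/T$ on which one of two things happens. Either some expected violation exceeds $2^{-16}\Gamma(\phi)$, or the expected regret is at least $T/72$ against some $u$ that obeys $\phi$ and has $P(u)\le6\cdot4^m$.*

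Case 1 matches Theorem 1 within a constant factor. Case 2 matches it within a factor $O(\log T)$ whenever $4^m=o(T)$, and it applies to every sublinear regret target.

**Proof of Theorem 3.** By concavity, the linear interpolant of $\phi$ at $0,1,4,\dots,4^m$, continued as a constant, lies below $\phi$. It has the form $j\mapsto\sum_{i=0}^mv_i\min\{j,4^i\}$ with $v_i\ge0$. Put $\gamma=\sum_i2^iv_i$. Since $H=\sum_i4^iv_i$ and $\Gamma(\phi)=\sum_i(3\cdot2^i-1)v_i$, we have
$$\gamma\le\Gamma(\phi)\le3\gamma,\qquad\gamma\le H\le2^m\gamma.$$

Let $n=2\cdot4^m$. Let $\omega_1=1,\omega_2,\dots,\omega_n$ be a symmetric random walk with steps $\pm2^{-m-5}$, stopped on reaching $1/2$ or $3/2$. At each level $i\le m$, divide $\{1,\dots,n\}$ into $4^i$ consecutive cells of equal length. For a cell $\mathcal C$, let $\psi_{\mathcal C}$ equal $4^{i-m}$ on its first half, $-4^{i-m}$ on its second half, and $0$ elsewhere. Call the cell *active* if $\langle\psi_{\mathcal C},\omega\rangle\ge2^{-i}/64$.

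**Lemma 8.** *Every cell is active with probability at least $1/18$.*

Define $\beta=\sum_iv_i\sum_{\mathcal C}\psi_{\mathcal C}$, where the inner sum runs over the active cells of level $i$. Its entries sum to zero and have absolute value at most $2H/n$. The level-$i$ part has partial sums in $[0,v_i]$, and its positive entries total at most $4^iv_i$. Hence $S_j(\beta)\le\phi(j)$. The same argument applies after each entry is spread evenly over a block of rounds and zeros are added. Finally, by the definition of activity and Lemma 8,
$$\langle\beta,\omega\rangle\ge0,\qquad\mathbb E\langle\beta,\omega\rangle\ge\gamma/1152.\tag{3}$$

*Case 1.* Let $J=\lfloor\frac\epsilon2\log_2T\rfloor$ and $\tau=\lfloor T/(Jn)\rfloor$. Use stages $j=0,\dots,J-1$, each with $n$ blocks of $\tau$ rounds and its own independent copy of $(\omega,\beta)$.

Stage $0$ is live. In a live stage $j$, the price in block $s$ is $2^j\omega_s$. The next stage is then live with probability $\omega_n/2$, and otherwise the price stays at $0$. The price is held constant in leftover rounds. This is a mean-one martingale with values in $[0,2^J]$.

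Take the plan that spreads $\beta$ over the last live stage and is zero elsewhere. Let $\mathcal B$ consist of $0$ and all plans that can arise in this way. Stage $j$ is live with probability $2^{-j}$, independently of its own walk. Given both, it is the last live stage with probability at least $1/4$. So (3) gives
$$\mathcal W_{2^J}(\mathcal B)\ge J\gamma/4608.$$

The entries of these plans are bounded by $A=2H/(n\tau)\le4HJ/T\le1$. Each comparator $b/A$ obeys $\phi$ and has path length at most $2n$. Theorem 2 therefore applies with $\rho=3C2^m\sqrt T$ and $M=2^J$. Using $H\le2^m\gamma$, it gives
$$V\ge J\gamma\Big(\frac1{4608}-\frac{12C\,2^J4^m}{\sqrt T}\Big)\ge J\gamma\Big(\frac1{4608}-12CT^{-\epsilon/2}\Big).$$
This proves Case 1.

*Case 2.* Use one stage of $n$ blocks of $\tau=\lfloor T/n\rfloor$ rounds, and let $\chi=[-1,1]\times[0,1]$. In block $s$, set
$$f_t(x)=-x^{(2)},\qquad g_{t,1}(x)=\frac{H\,x^{(1)}}{2n\tau},\qquad g_{t,2}(x)=-\omega_s\,g_{t,1}(x)+\frac{\gamma\,x^{(2)}}{256\,n\tau}.$$
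Leftover rounds have zero loss and the constraints of block $n$. Since $n\tau\ge T/2$, we have $V_g\le n2^{-m-5}H/T\le4^m\Gamma(\phi)/T$.

The comparator plays $0$ in leftover rounds. In block $s$ it plays
$$u^{(1)}=\frac{n\beta_s}{2H},\qquad u^{(2)}=\sum_i\frac{2^iv_i}\gamma\,\mathbf 1\{\text{the level-}i\text{ cell containing }s\text{ is active}\}.$$
Its path length is at most $3n$, and by Lemma 8 its expected loss is at most $-n\tau/18$.

Its first trace is $\beta/4$, spread over blocks. In its second trace, an active cell $\mathcal C$ of level $i$ contributes
$$\frac{v_i}4\Big(-\omega_s\psi_{\mathcal C}(s)+\frac{2^i}{64n}\Big)$$
to each block $s\in\mathcal C$. These contributions sum to at most $0$ over the cell, and their positive parts sum to at most $v_i/2$. An interval partially covers at most two cells of each level. Level $i$ therefore adds at most $v_i\min\{j,4^i\}$ to $S_j$, so $u$ obeys $\phi$.

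For any algorithm, the martingale property of $\omega$ gives
$$\mathbb E[\omega_n\mathrm{Vio}_1+\mathrm{Vio}_2]=\frac{\gamma}{256\,n\tau}\,\mathbb E\sum_tx_t^{(2)}.$$
Suppose that on every realization both expected violations are at most $V=2^{-16}\Gamma(\phi)\le\gamma/18432$. The left side is then at most $2V$, so the algorithm's expected loss is at least $-n\tau/36$. Its expected regret is at least $n\tau/36\ge T/72$ on average, and hence on some realization. ∎

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and $\eta\in[0,1]$, and let $1\le B\le T^{1-\epsilon}$. Consider instances with $V_g=O(B)$, and comparators whose traces satisfy $S_j\le Bj^\eta$ for all $j$. The least worst-case violation compatible with regret $O(\sqrt{T(1+P(u))})$ is*
$$\Theta(B\log T)\ \text{ if }\eta<\tfrac12,\qquad\Theta(B\log^2T)\ \text{ if }\eta=\tfrac12,\qquad B\,T^{\Omega(1)}\ \text{ if }\eta>\tfrac12.$$

*Proof.* We have $S_j\le B\min\{j,T\}^\eta$. Thus $\Gamma(u)=O(B)$ for $\eta<1/2$ and $\Gamma(u)=O(B\log T)$ for $\eta=1/2$, and Theorem 1 gives the upper bounds.

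For the lower bounds, let $4^m$ be the largest power of four not exceeding $T^{\epsilon/4}$. Apply Case 1 of Theorem 3, with $1/4$ in place of its $\epsilon$, to $\phi(j)=B\min\{j,j^\eta,4^{m\eta}\}$. Here $\Gamma(\phi)\ge B\sum_{i\le m}2^{(2\eta-1)i}$. ∎

## 5 Applications

### 5.1 Network resource allocation

In the cloud network of [1, 8], the constraints are $g_t(x)=\mathbf Ax+\mathbf d_t$, where $\mathbf A$ is an incidence matrix and $\mathbf d_t$ is the vector of arrivals. The peak physical queue at a node is $S_1$ of the corresponding trace.

Suppose that an offline schedule keeps every queue below $B$ and adds at most $H$ in total to each queue. By (1), it belongs to the class of Case 2 with $Q=4\sqrt{BH}$. In this model the sum $\sum_{t\in I}(g_{t,k}(x_t)-g_{t,k}(x_{t+1}))$ in the proof of Lemma 2 telescopes, so $\Delta$ can be replaced by $GR$.

For arrivals satisfying Assumption 1, the agent therefore has regret $O(\sqrt{T(1+P(u))})$ against all such schedules. Its own queues never exceed $240\sqrt{BH}\,\ell+GR$, however much the arrivals vary.

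### 5.2 Several candidate spending plans

Suppose that forecasts supply a benchmark of $m$ plans, all with partial sums in $[-B,B]$. The plans may oscillate quickly, in which case $\Gamma$ is large but the width is still small.

For a mean-one martingale $\lambda$ in $[0,2]$, summation by parts writes $(\langle\lambda,b\rangle)_{b\in\mathcal B}$ as the final value of a martingale $X$ in $\mathbb R^m$. It starts at $0$ and satisfies $\|X_t-X_{t-1}\|_\infty\le B|\lambda_t-\lambda_{t-1}|$. For $p\ge2$, smoothness of $\ell_p$ gives [20]
$$\mathbb E\|X_T\|_p^2\le(p-1)\sum_t\mathbb E\|X_t-X_{t-1}\|_p^2.$$
Take $p=2+\ln m$ and use $\mathrm{Var}(\lambda_T)\le1$. This yields $\mathcal W_2\le eB\sqrt{1+\ln m}$.

By Lemma 7 and Case 1 of Theorem 1, the agent competes with the best plan in hindsight at violation $O(B\sqrt{1+\log m}\,\log T)+\Delta$.

## 6 Conclusion and future work

The guarantee of [1] extends from the per-slot minimizers to any family of plans, at a cost in violation given by the martingale width of the family. For overspending profiles, finite virtual queues attain an explicit bound, which is optimal within a constant factor for profiles with $4^m\le T^{1/2-\epsilon}$ and $H\le T/\log_2T$.

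Three questions remain. A logarithmic gap is left for deeper profiles, and Theorem 2 need not be tight for other benchmarks that are not slow. We do not know for which further benchmarks the hedging curves can be computed efficiently. It is also open whether gradients of the constraints suffice for bounds of this kind.

## Appendix A. Proofs for Section 4.1

### A.1 Proof of Lemma 1

Fix an epoch. The symbols $p_{t+1}$ and $y_{t+1}$ denote values before any reset, and $m_t^i$ and $\Psi_t$ are evaluated at $\lambda_t$. The weight update reads
$$\kappa\mu\ln(p_{t+1}^i/p_t^i)=\Psi_t-m_t^i.\tag{4}$$

*Lower bound on $\Psi_t$.* Averaging (4) with weights $p_{t+1}$ gives
$$\Psi_t=\langle\nabla_t,x_{t+1}-x_t\rangle+\lambda_t^\top a_t+\sum_ip_{t+1}^ic_i+\kappa D_t.$$
Write
$$x_{t+1}-x_t=\sum_ip_{t+1}^i(y_{t+1}^i-y_t^i)+e_t,\qquad e_t=\sum_i(p_{t+1}^i-p_t^i)y_t^i.\tag{5}$$
We have $\|e_t\|\le\frac R2\|p_{t+1}-p_t\|_1$, so Pinsker's inequality gives
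$$2\alpha_0\|e_t\|^2\le\mu\,\mathrm{KL}(p_{t+1}\|p_t).\tag{6}$$
By the AM–GM inequality,
$$G\|y_{t+1}^i-y_t^i\|\le c_i+\frac{\alpha_i}2\|y_{t+1}^i-y_t^i\|^2,\qquad G\|e_t\|\le\frac\mu{4T}+\alpha_0\|e_t\|^2.$$
Since $\kappa\ge1$, these bounds imply
$$\Psi_t\ge\lambda_t^\top a_t+\frac\kappa2D_t-\frac\mu{4T}.\tag{7}$$

*Upper bound on $\sum\Psi_t$.* Let $\nu=\nu(P(u))$ and $i=\lfloor\log_2\nu\rfloor\le N$. The initial weight of $i$ is at least $2^{-i-1}$. Summing (4) over the epoch therefore gives $\sum\Psi_t\le\sum m_t^i+\kappa\mu2^i$. By strong convexity,
$$m_t^i\le c_i+\langle\nabla_t,u_t-x_t\rangle+\lambda_t^\top g_t(u_t)+\kappa\alpha_i\big(\|u_t-y_t^i\|^2-\|u_t-y_{t+1}^i\|^2\big).$$
Over the epoch, the differences in parentheses sum to at most $R^2+2RP(u)=R^2\nu^2$. Also $2^i+2^{-i}\nu^2\le3\nu$ and $c_i+\mu/(4T)\le\mu\nu/T$.

Combining this with (7), an epoch of $n$ rounds contributes at most
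$$3\kappa\mu\nu+\frac{n\mu\nu}T-\frac\kappa2\sum D_t$$
to the left side of the lemma.

The completed epochs have $\kappa=1,2,\dots,\bar\kappa/2$ and $\sum D_t\ge14\mu\bar\nu$. The last epoch, which may be empty, has $\kappa=\bar\kappa$. The total is at most
$$3\mu\nu(2\bar\kappa-1)+\mu\nu-7\mu\bar\nu(\bar\kappa-1)\le4\mu\nu-(\bar\kappa-1)\mu.\qquad∎$$

### A.2 Proof of Lemma 2

Jensen's inequality gives $g_{t,k}(x_{t+1})\le a_{t,k}$. It therefore suffices to bound $\sum_{t\in I}(g_{t,k}(x_t)-g_{t,k}(x_{t+1}))$. For $I=\{s,\dots,s'\}$, this sum equals
$$g_{s,k}(x_s)-g_{s',k}(x_{s'+1})+\sum_{t=s+1}^{s'}(g_{t,k}-g_{t-1,k})(x_t)\le2F+V_g.$$

It is also at most $G\sum_t\|x_{t+1}-x_t\|$. By (5) and (6),
$$\|x_{t+1}-x_t\|^2\le2D_t/\alpha_N\le2R^2\bar\nu D_t/\mu.$$
In one epoch, the rounds before the last contribute at most $28R^2\bar\nu^2$ to the sum of these squares, and the last contributes at most $R^2$. There are $\log_2(2\bar\kappa)$ epochs. The Cauchy–Schwarz inequality gives
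$$G\sum_t\|x_{t+1}-x_t\|\le\mu\bar\nu\sqrt{29\log_2(2\bar\kappa)}.\qquad∎$$

### A.3 Proof of Lemma 3

Set $U_T=\Phi$ on $[0,\Lambda]^T$. For $1\le t<T$, let $U_t(\lambda_{1:t})$ be the value at $\lambda_t$ of the least concave majorant of $U_{t+1}(\lambda_{1:t},\cdot)$ on $[0,\Lambda]$.

On a compact interval, taking this majorant preserves continuity and is $1$-Lipschitz in the supremum norm. So every $U_t$ is continuous. Each value of the majorant is attained by a distribution on at most two points. Unrolling the recursion shows that $U_1(\lambda_1)=\mathbb E\Phi$ for some finitely valued martingale in $[0,\Lambda]$ that starts at $\lambda_1$.

If $\lambda_1\ge\Lambda/T$, dividing that martingale by $\lambda_1$ gives $U_1(\lambda_1)\le W\lambda_1$. Otherwise, mix it with the constant martingale $\Lambda$ so that the mean becomes $\Lambda/T$. It keeps weight at least $1-1/T\ge1/2$, and $\Phi\ge0$, so $U_1(\lambda_1)\le2W\Lambda/T$. In both cases,
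$$U_1(\lambda_1)\le W\lambda_1+\frac\mu{2K}.\tag{8}$$

Let $\varepsilon=\mu/(2KT)$. The least concave majorant is the infimum of the affine majorants. So for each history $\lambda_{1:t}$ there is a slope $\theta$ with
$$U_{t+1}(\lambda_{1:t},\xi)<U_t(\lambda_{1:t})+\theta(\xi-\lambda_t)+\varepsilon\qquad\text{for all }\xi\in[0,\Lambda].$$
By continuity and compactness, the same slope works for nearby histories. The valid slopes for a given history form a convex set. A partition of unity on $[0,\Lambda]^t$ therefore gives a continuous choice $\theta_t$.

Summing these inequalities and using (8),
$$\Phi(\lambda)\le W\lambda_1+\sum_{t=1}^{T-1}\theta_t\cdot(\lambda_{t+1}-\lambda_t)+\frac\mu K=\sum_{t=1}^T\lambda_t(\theta_{t-1}-\theta_t)+\frac\mu K.\qquad∎$$

### A.4 Proof of Lemma 4

(1) The sequence $r^0=z$ follows the queue recursion with capacity $1$. Clipping is monotone in both its argument and its capacity, so the ordering follows by induction. Hence $0\le\langle\Pi(Y_t),r_t\rangle\le z_t$, and $3z_t\le q_t\le4z_t$.

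(2) Every queue vector satisfies $\|r\|^2\le\sum_{i\ge1}4^{-i}=1/3$. If $z'$ increases by $\delta$, then $r'$ changes by at most $\delta$ in each coordinate, and $\Pi(Y')$ changes by at most $\delta/\sqrt3$ in norm. Their inner product changes by at most $4\delta/3$, which is less than $4\delta$. At $z'=z$, no variable changes.

(3) Let
$$h(Y)=\max_{\pi\in\mathcal S}\Big\{\langle\pi,Y\rangle-\tfrac12\|\pi\|^2\Big\}.$$
Then $h(0)=0$ and $h(Y)\ge\max\{0,Y^i-\frac12\}$ for every $i$. The gradient of $h$ is $\Pi$, which is $1$-Lipschitz.

Put $\pi_s=\Pi(Y_s)$ and $\Sigma_t=\sum_{s\le t}\delta_s^2$. Since $Y_s-Y_{s-1}=\delta_sr_{s-1}$, smoothness gives
$$\sum_{s\le t}\delta_s\langle\pi_{s-1},r_{s-1}\rangle\ge h(Y_t)-\Sigma_t/6.$$
Now sum by parts, and use $2\sum_{s\le t}z_{s-1}\delta_s=z_t^2-\Sigma_t$ and $q_t\ge3z_t$:
$$E_t=z_tq_t-\sum_{s\le t}q_{s-1}\delta_s\ge3z_t^2-2(z_t^2-\Sigma_t)+h(Y_t)-\frac{\Sigma_t}6\ge z_t^2+\frac{\Sigma_t}2+h(Y_t).$$
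In particular, $E_t\ge z_t^2$.

The clipping rule implies $\frac12(r_{s-1}^i+\delta_s)^2\ge\frac12(r_s^i)^2+2^{-i}o_s^i$. Summing over $s$ yields
$$2^{-i}\sum_{s\le t}o_s^i\le Y_t^i+\frac{\Sigma_t}2\le h(Y_t)+\frac12+\frac{\Sigma_t}2\le E_t+\frac12.\qquad∎$$

### A.5 Proof of Lemma 5

Write $z_s=\sum_{i=0}^{L-1}d_s^i+r_s^L$, where $d_s^i=r_s^i-r_s^{i+1}\in[0,2^{-i}]$. The increment of queue $i$ is
$$r_s^i-r_{s-1}^i=\delta_s+[-r_{s-1}^i-\delta_s]_+-o_s^i.$$
Since $r_{s-1}^i\ge r_{s-1}^{i+1}$, it follows that $d_s^i-d_{s-1}^i\le o_s^{i+1}$. By Lemma 4(3) and $E_t<1$, the upward movements of $d^i$ total at most $3\cdot2^i$.

For $y>0$, the set $\{s\le t:d_s^i>y\}$ consists of some number $n(y)$ of maximal intervals. Because $d_0^i=0$, the integral of $n(y)$ equals the total upward movement of $d^i$. Grouping intervals gives $S_n\le(1+n4^{-i})S_{4^i}$. Therefore
$$\sum_{s\le t}d_s^ib_s=\int_0^{2^{-i}}\sum_{s\le t:\,d_s^i>y}b_s\,dy\le\big(2^{-i}+3\cdot2^i4^{-i}\big)S_{4^i}(b)=4\cdot2^{-i}S_{4^i}(b).$$
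Finally, $\sum_{s\le t}r_s^Lb_s\le2^{-L}S_{4^L}(b)$, since $4^L\ge T$. Adding these bounds proves the lemma. ∎

### A.6 Proof of Lemma 6

We omit the index $k$. By (2), $a_t\le\sigma_t(\lambda_t)$, with equality whenever $\lambda_t>0$.

*Case 1.* Let $b\in\mathcal B$ dominate the trace of $u$, and put $o_t=\frac{4F}\Lambda[\lambda_t-\Lambda]_+$. Then
$$\hat\lambda_t\big(a_t-g_t(u_t)\big)\ge\hat\lambda_t(\theta_{t-1}-\theta_t-b_t)+\Lambda o_t.$$
Since $|a_t-g_t(u_t)|\le2F$, we also have
$$(\lambda_t-\hat\lambda_t)\big(a_t-g_t(u_t)\big)\ge-\Lambda o_t/2.$$
Add the two inequalities, sum over $t$, and apply Lemma 3 to $\hat\lambda$. This proves the first claim with $Z=\frac\Lambda2\sum_to_t$. Moreover,
$$\sum_ta_t\le\theta_0-\theta_T+\sum_to_t=W+\frac{8KWZ}{\mu T}.$$

*Case 2.* Let $b$ be the trace of $u$. Then $\Gamma(b)\le Q$, and in particular $b_t\le Q$ for all $t$.

Consider a completed phase with scale $\Lambda$ and last round $t$. In its earlier rounds $E_s<1$. By Lemma 4(3), those rounds have $z_s<1$, so $\zeta_s=1$ and $\lambda_s=\Lambda z_s$. If $\zeta_t>1$, then $z_t=1$, and $q_t\ge q_{t-1}$ by Lemma 4(2). Using $\lambda_t=\Lambda z_t\zeta_t$ and $\zeta\ln\zeta\ge\zeta-1$, we obtain in either case
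$$\sum_{s\le t}\lambda_sa_s\ge15Q\Lambda(E_t+\zeta_t-1)\ge15Q\Lambda\zeta_t.$$
Lemma 5, applied to the rounds before $t$, gives
$$\sum_{s\le t}\lambda_sb_s\le4Q\Lambda+Q\Lambda\zeta_t\le5Q\Lambda\zeta_t.$$
So the phase contributes at least $5Q\Lambda'$ to $\sum\lambda_s(a_s-b_s)$, where $\Lambda'=2\zeta_t\Lambda$ is the next scale.

Let $\bar\Lambda$ be the final scale. In the unfinished phase, $\sum\lambda_sa_s=15Q\bar\Lambda E\ge0$ and $\sum\lambda_sb_s\le4Q\bar\Lambda$. The total over all phases is thus at least $Q\bar\Lambda$ if some phase was completed, and at least $-4Q\Lambda_0$ otherwise. Since $5Q\Lambda_0=\mu/K$, the first claim holds with $Z=Q\bar\Lambda$.

On the part of $I$ that lies in one phase, the increments of $q$ sum to at most $4$. A completed phase therefore adds at most
$$15Q(4+\ln\zeta_t)\le60Q\log_2(\Lambda'/\Lambda)$$
to $\sum_{t\in I}a_t$, and the unfinished phase adds at most $60Q$. Hence
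$$\sum_{t\in I}a_t\le60Q\log_2(2\bar\Lambda/\Lambda_0)=60Q\log_2(10KZ/\mu).\qquad∎$$

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Lemma 7

Let $\lambda$ be a mean-one martingale in $[0,MM']$, and put $\lambda_0=1$. We mark at most one round, using independent coins. Write $\mathbb E_{t-1}$ for expectation given the earlier prices and coins.

If no earlier round is marked, mark round $t$ with certainty when $\lambda_t\ge M$. When $\lambda_t<M$, mark it with probability
$$\frac{\mathbb E_{t-1}[\lambda_t-M]_+}{\mathbb E_{t-1}[M-\lambda_t]_+}.$$
This ratio lies in $[0,1)$ because $\lambda_{t-1}<M$. Let $\tau$ be the marked round, with $\tau=\infty$ if there is none. By construction,
$$\mathbb E_{t-1}\big[(\lambda_t-M)\mathbf 1\{\tau=t\}\big]=0.$$

Define $(\lambda_t',\lambda_t'')=(\lambda_t,1)$ for $t<\tau$, and $(\lambda_t',\lambda_t'')=(M,\lambda_t/M)$ for $t\ge\tau$. The last identity shows that $\lambda'$ is a mean-one martingale in $[0,M]$, so $\Pr(\tau\le T)\le1/M$. It also shows that, conditionally on each event $\{\tau=t\}$, the process $\lambda''$ is a mean-one martingale in $[0,M']$.

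We have $\lambda=\lambda'+M(\lambda''-1)$. The function $\Phi$ is sublinear. It is unchanged when a constant is added to all prices, because plans sum to zero. In particular, $\Phi(\lambda'')=0$ when $\tau=\infty$. Therefore
$$\mathbb E\Phi(\lambda)\le\mathcal W_M+M\Pr(\tau\le T)\,\mathcal W_{M'}\le\mathcal W_M+\mathcal W_{M'}.\qquad∎$$

## Appendix C. Proofs for Section 4.3

### C.1 Proof of Lemma 8

Fix a cell of level $i$, and put $w=4^{m-i}$. For the unstopped walk, $X=\langle\psi_{\mathcal C},\omega\rangle$ is a sum of independent signs with coefficients $2^{-m-5}(1,2,\dots,w,\dots,2,1)/w$. Hence
$$\mathbb EX^2=4^{-m-5}\,\frac{2w^2+1}{3w}\ge\frac83\Big(\frac{2^{-i}}{64}\Big)^2,\qquad\mathbb EX^4\le3(\mathbb EX^2)^2.$$
The Paley–Zygmund inequality and symmetry give
$$\Pr\big(X\ge2^{-i}/64\big)\ge\frac12\cdot\frac{(5/8)^2}3=\frac{25}{384}.$$
By Kolmogorov's inequality, the walk is stopped with probability at most $4n\cdot4^{-m-5}=1/128$. So the cell is active with probability at least $22/384>1/18$. ∎
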